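# Monotone One-Sided Learning: A Characterization, and Unconditional Hardness of Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sided learning (heuristic learning, positive-reliable learning, or abduction), disjunctions and parities are tractable, while the intractability of conjunctions rests on complexity assumptions. Both tractable classes have learners that are *monotone*: changing a label from positive to negative never enlarges the output. We ask which classes have such learners when running time is unrestricted. We show that the best error attainable from $m$ examples is, up to constant factors in the error and in $m$, the largest density of a Ruzsa–Szemerédi graph in the incidence matrix of the class. Consequently, monotonicity alone separates conjunctions from disjunctions and parities. Until it has seen $n^{\Omega(\log n/(\log\log n)^2)}$ examples, a monotone learner for conjunctions does essentially no better than one that copies the label of its first example. Halfspaces require exponentially many examples, and congruences modulo $q$ require polynomially many exactly when $q$ is a prime power. If predictions must be computed from the labels by monotone circuits, then the optimal size for conjunctions at error $n^{-5}$ is $2^{\Theta(\sqrt{n\log n})}$.

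**Keywords:** Learning Theory, Abductive Learning, Improper Learning, Induced Matchings

## 1. Introduction

We begin with three rules for finding a condition that is satisfied by many positive examples and almost no negative ones (Pitt and Valiant, 1988; Kalai et al., 2012; Juba, 2016):

(i) For *disjunctions*, delete every literal that is true on a negative example, and return the disjunction of the rest.

(ii) For *parities*, return the complement of the affine span of the negative examples.

(iii) For *conjunctions*, search through those that reject all negative examples, and return one that accepts the most positive examples.

All three succeed with polynomially many examples, but the third takes exponential time. There is good evidence that no efficient replacement exists. Bshouty and Burroughs (2005) showed that one would yield a PAC learner for DNF. That task is hard under assumptions on random $k$-SAT (Daniely and Shalev-Shwartz, 2016), local pseudorandom generators (Daniely and Vardi, 2021), or learning with errors (Vardi, 2026). Durgin and Juba (2019) gave a direct reduction from the refutation of random CSPs. They also pointed out that disjunctions and parities are nearly the only natural classes that do not express conjunctions, and so nearly the only ones to escape this hardness.

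Rules (i) and (ii) have a second property that rule (iii) lacks. If an example we thought positive turns out to be a counterexample, they can only shrink their output. We call such a learner *monotone*.[^1] This requirement is natural for one-sided learning, since a new counterexample can invalidate an explanation but can never validate one. Indeed, the property of a sample that Durgin and Juba call being "explainable" is monotone in the labels. We therefore ask: *which classes can be learned monotonically from polynomially many examples? In particular, can conjunctions, given unlimited time?*

We have not found this question in the literature. The closest work concerns learners that see examples of only one label. Kearns et al. (1994) showed that conjunctions cannot be learned from polynomially many negative examples alone; see Ben-David et al. (2026) for recent work on one-label learning. Rules (i) and (ii) are of this kind, since each returns the union of all hypotheses that avoid the negative examples. The sample complexity of this union rule is controlled by the largest induced matching between hypotheses and points, which for CSPs is called *non-redundancy* (Bessiere et al., 2020; Brakensiek and Guruswami, 2025). A monotone learner, however, may also use the positive examples, and may process the unlabeled points arbitrarily. This makes a real difference: conjunctions have induced matchings of size $2^n$, yet we will learn them monotonically to constant error from $2^{O(\sqrt n)}$ examples.

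Unconditional bounds are also known for statistical-query algorithms, such as $n^{\Omega(\log 1/\epsilon)}$ for agnostic learning of conjunctions (Feldman, 2012). That model excludes rule (ii), so it cannot draw the line between parities and conjunctions.

**Our results.** We characterize monotone learnability for every class. Let $\rho_{\mathcal H}(m)$ be the largest fraction of an $N\times m$ incidence matrix of $\mathcal H$ that can be covered by $N$ induced matchings, for any $N$. The optimal error of a monotone learner with $m$ examples lies between $\rho_{\mathcal H}(2m)/4$ and $\rho_{\mathcal H}(m+1)$ (Theorem 5). We then obtain the following bounds, which hold for improper learners and use no assumptions.

- Monotone abduction of conjunctions requires superpolynomially many examples, already on the random clauses used by Durgin and Juba (Theorem 9).
- Conjunctions are hard even at constant error. Improving on a trivial learner by any constant takes $n^{\Omega(\log n/(\log\log n)^2)}$ examples, and reaching error $\epsilon$ multiplies the exponent by $\log(1/\epsilon)$. Halfspaces take $2^{\Omega(n)}$ examples (Theorem 10).
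- The tractability of parities extends to congruences modulo $q$ if and only if $q$ is a prime power (Theorem 11).
- For monotone circuits, the complexity of learning conjunctions to error $n^{-5}$ is $2^{\Theta(\sqrt{n\log n})}$ (Theorem 12).

The last bound shows that negation helps. The agnostic learner of Diakonikolas et al. (2025), combined with the reduction of Kalai et al. (2012), solves the same task in time $2^{\tilde O(n^{1/3})}$.

**Technical overview.** Suppose that a hypothesis $h$ meets a set $Z$ in a single point $x$. If the labels are given by $h$, a learner should usually accept $x$ without having seen it. Monotonicity then forces it to accept $x$ when the negative points are exactly $Z$, where this is an error. If such errors fill most of $Z$, and the points so used fill most of each $h$, the learner fails. The required configuration is a dense union of large induced matchings, as studied by Ruzsa and Szemerédi (1978).

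By linear programming duality, this is the only obstruction. Our learner follows the leave-one-out pattern of Haussler et al. (1994), and the duality resembles that of Goel et al. (2012) between matching covers and Ruzsa–Szemerédi graphs. To construct the matchings, we move a hypothesis along nearly orthogonal directions, an idea from Fischer et al. (2002). This handles halfspaces, and we pass to conjunctions by random-hyperplane hashing (Charikar, 2002).

[^1]: This is unrelated to monotonicity of the target function, and to monotonicity of the risk in the sample size (Bousquet et al., 2022).

## 2. Preliminaries

Throughout, $\mathcal H$ is a nonempty class of Boolean functions on $\{0,1\}^n$, and $\log$ is to base two.

### 2.1. Monotone One-Sided Learning

A learner receives $m$ independent examples from a distribution $P$ on $\{0,1\}^n\times\{0,1\}$. It may toss coins, and it returns an arbitrary Boolean function $f$. We call $h$ an *explanation* for $P$ if $\Pr[h(x)=1\wedge y=0]=0$.

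**Definition 1 (Monotone Learners)** *A learner is* monotone *if, for every fixed setting of its coins and of the points $x_1,\dots,x_m$, its outputs $f,f'$ on label vectors $y\le y'$ satisfy $f\le f'$ pointwise.*

**Definition 2 (Error)** *A learner for $\mathcal H$ has* error at most $\epsilon$ *if for every $P$,*

*(i) $\Pr[f(x)=1\wedge y=0]\le\epsilon$, and*

*(ii) $\Pr[f(x)=0\wedge y=1]\le\Pr[h(x)=0\wedge y=1]+\epsilon$ for every explanation $h\in\mathcal H$ for $P$.*

*The probabilities are over the sample, the coins, and a fresh example $(x,y)$. We write $\mathrm{err}_{\mathcal H}(m)$ for the infimum of the errors of monotone learners using $m$ examples.*

This is positive-reliable learning, stated in expectation. A learner with the usual $(\epsilon,\delta)$ guarantee has error at most $\epsilon+\delta$. Conversely, our learners establish (ii) by bounding the nonnegative quantity $\Pr[h(x)=1\wedge f(x)=0]$, so Markov's inequality gives them $(\epsilon,\delta)$ guarantees.

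The *trivial learner* returns the constant function $y_1$. It is monotone, and with $p=\Pr[y=1]$ it makes each kind of mistake with probability $p(1-p)$. Thus $\mathrm{err}_{\mathcal H}(1)\le 1/4$ for every class.

Abduction is a weaker requirement. A *$(\mu,\gamma,\epsilon,\delta)$-abducer* need only succeed when $P$ has an explanation $h\in\mathcal H$ with $\Pr[h(x)=1]\ge\mu$. With probability $1-\delta$, its output must then satisfy $\Pr[f(x)=1]\ge\gamma$ and $\Pr[y=0\mid f(x)=1]\le\epsilon$. For $\epsilon\le 1/2$, Durgin and Juba (2019, Definition 1) ask for $\gamma\ge 1/\mathrm{poly}(n,1/\mu)$, using resources polynomial in $n,1/\mu,1/\epsilon,1/\delta$.

### 2.2. Induced Matchings

**Definition 3 (Ruzsa–Szemerédi Density)** *Given lists of points $x_1,\dots,x_m$ and hypotheses $h_1,\dots,h_N\in\mathcal H$, with repetitions allowed, an* edge *is a pair $(j,i)$ with $h_j(x_i)=1$. A set $M$ of edges is an* induced matching *if $h_j(x_{i'})=0$ whenever $(j,i)$ and $(j',i')$ are distinct members of $M$. We put*
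$$\rho_{\mathcal H}(m)=\sup\frac{|M_1\cup\dots\cup M_N|}{mN},$$
*where the supremum is over all $N$, all such lists, and all induced matchings $M_1,\dots,M_N$.*

Subsets of induced matchings are induced matchings, so we may take the $M_t$ to be disjoint. If no induced matching has more than $\nu$ edges, then $\rho_{\mathcal H}(m)\le\nu/m$. For disjunctions we have $\nu\le 2n$, since distinct edges must be witnessed by distinct literals. For parities we have $\nu\le n+1$, since an induced matching is an identity submatrix of a matrix of rank $n+1$ over $\mathbb F_2$.

We also need a fractional form of the definition. When the list of hypotheses is $\mathcal H$ itself, we write edges as $(h,i)$.

**Lemma 4** *Fix $x_1,\dots,x_m$. Let $\sigma$ be a distribution on $\mathcal H$, let $\lambda$ be a distribution on induced matchings, and let $\lambda(h,i)=\Pr_{M\sim\lambda}[(h,i)\in M]$. Then*
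$$\sum_{\text{edges }(h,i)}\min\{\sigma(h),\lambda(h,i)\}\le m\,\rho_{\mathcal H}(m).$$

**Proof** By continuity, we may assume that all probabilities are multiples of $1/N$ for some $N$. List each hypothesis $h$ exactly $N\sigma(h)$ times, and each matching $M$ exactly $N\lambda(M)$ times. An edge $(h,i)$ occurs in $N\lambda(h,i)$ of the listed matchings. In $N\min\{\sigma(h),\lambda(h,i)\}$ of these, replace $h$ by one of its listed copies, using a different copy each time. Delete the edge from the others. We obtain $N$ disjoint induced matchings whose total size is $N$ times the displayed sum. ■

## 3. Main Result: Induced Matchings Determine The Sample Complexity of Monotone Learning

**Theorem 5 (Characterization of Monotone Learning)** *For every class $\mathcal H$ and all $\ell>m\ge1$,*
$$\frac12\Big(1-\frac m\ell\Big)\rho_{\mathcal H}(\ell)\ \le\ \mathrm{err}_{\mathcal H}(m)\ \le\ \rho_{\mathcal H}(m+1).$$
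*The lower bound holds even if the learner knows the marginal distribution of $x$.*

The union rule lets any hypothesis that avoids the negative examples vouch for all of its points. Its false positives come from large induced matchings. Our learner lets each hypothesis vouch for only most of its points. These are chosen before the labels are read, in such a way that few edges of any induced matching remain.

### 3.1. The Learner

Fix points $x_1,\dots,x_{m+1}$. A *weighting* assigns a number $\kappa(h,i)\in[0,1]$ to each edge. Its cost is
$$\mathrm{cost}(\kappa)=\max_M\sum_{(h,i)\in M}\kappa(h,i)\ +\ \max_{h\in\mathcal H}\sum_{i:\,h(x_i)=1}\big(1-\kappa(h,i)\big),$$
where $M$ ranges over induced matchings. The weightings of least cost form a compact convex set. We call its unique member of least Euclidean norm the *canonical* weighting. By uniqueness, permuting the points permutes the canonical weighting in the same way.

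> **Algorithm 1:** A monotone learner for $\mathcal H$
>
> **Input:** $(x_1,y_1),\dots,(x_m,y_m)$
>
> **Output:** A Boolean function $f$
>
> Draw $\theta$ uniformly from $[0,1]$.
>
> **for** each $x\in\{0,1\}^n$ **do**
>
> 1. Put $x_{m+1}=x$, and let $\kappa$ be the canonical weighting for $x_1,\dots,x_{m+1}$.
> 2. Set $f(x)=1$ if and only if some edge $(h,m+1)$ has $\kappa(h,m+1)>\theta$ and $h(x_j)\le y_j$ for all $j\le m$.
>
> **return** $f$

The labels appear only in the condition $h(x_j)\le y_j$, so the algorithm is monotone.

### 3.2. Correctness of The Learner

**Claim 6** *The canonical weighting has cost at most $(m+1)\rho_{\mathcal H}(m+1)$.*

**Proof** For $\sigma$ and $\lambda$ as in Lemma 4, let
$$\Phi(\kappa;\sigma,\lambda)=\sum_{\text{edges }(h,i)}\Big(\lambda(h,i)\,\kappa(h,i)+\sigma(h)\big(1-\kappa(h,i)\big)\Big).$$
Then $\mathrm{cost}(\kappa)=\max_{\sigma,\lambda}\Phi$. The function $\Phi$ is affine in $\kappa$ and in the pair $(\sigma,\lambda)$, and both range over polytopes. By the minimax theorem,
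$$\min_\kappa\mathrm{cost}(\kappa)=\max_{\sigma,\lambda}\min_\kappa\Phi=\max_{\sigma,\lambda}\sum_{\text{edges }(h,i)}\min\{\sigma(h),\lambda(h,i)\}.$$
Lemma 4 bounds the last expression. ■

**Claim 7** *Algorithm 1 has error at most $\rho_{\mathcal H}(m+1)$.*

**Proof** The sample and the fresh example are exchangeable. We may therefore fix $m+1$ labeled examples, with canonical weighting $\kappa$, and choose the index $i$ of the fresh one uniformly. The algorithm accepts $x_i$ with probability
$$p_i=\max\{\kappa(h,i): h(x_i)=1,\text{ and }h(x_j)\le y_j\text{ for all }j\ne i\},$$
where an empty maximum is $0$.

For each $i$ with $y_i=0$ and $p_i>0$, choose a maximizer $h_i$. If $j$ is another such index, then $h_i(x_j)\le y_j=0$. Hence the edges $(h_i,i)$ form an induced matching, and $\sum_{i:y_i=0}p_i\le\mathrm{cost}(\kappa)$.

Next, let $h\in\mathcal H$ be an explanation. Almost surely $h(x_j)\le y_j$ for all $j$, so $p_i\ge\kappa(h,i)$ whenever $h(x_i)=1$. Hence $\sum_{i:h(x_i)=1}(1-p_i)\le\mathrm{cost}(\kappa)$.

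Dividing by $m+1$ and applying Claim 6 bounds both $\Pr[f(x)=1\wedge y=0]$ and $\Pr[h(x)=1\wedge f(x)=0]$, as required. ■

### 3.3. Proof of The Main Theorem

**Proof of Theorem 5** Claim 7 gives the upper bound. For the lower bound, consider a monotone learner with $m$ examples and error at most $\epsilon$. Take points $x_1,\dots,x_\ell$, hypotheses $h_1,\dots,h_N$, and disjoint induced matchings $M_1,\dots,M_N$ with $E$ edges in total.

We use two families of distributions. Each draws $i\in[\ell]$ uniformly and presents $x_i$. Under $P_j$, the label is $h_j(x_i)$. Under $Q_t$, the label is $0$ exactly when $i$ belongs to an edge of $M_t$. Run the learner on all of these distributions with the same coins and the same $m$ random indices. Let $f_j$ and $g_t$ be its outputs on $P_j$ and $Q_t$.

Suppose that $(j,i)\in M_t$. Since $M_t$ is induced, at every index other than $i$ the label under $P_j$ is at most the label under $Q_t$. So if $i$ is not drawn, monotonicity gives $f_j\le g_t$. It follows that
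$$\Pr[f_j(x_i)=0]+\Pr[g_t(x_i)=1]\ge 1-m/\ell.$$
We sum this inequality over all $E$ edges. For each $j$, the first terms contribute at most $\ell\epsilon$, because $h_j$ is an explanation for $P_j$ with no false negatives. For each $t$, the second terms contribute at most $\ell\epsilon$, because they count false positives under $Q_t$. Thus $2N\ell\epsilon\ge E(1-m/\ell)$. Taking the supremum of $E/(N\ell)$ completes the proof. ■

## 4. Consequences For Conjunctions, Halfspaces, and Congruences

Our constructions share a common form. A *flip system* of length $\ell$ consists of points $x_1,\dots,x_\ell$, a random variable $a$, a hypothesis $h_a\in\mathcal H$ and a set $Z_a\subseteq[\ell]$ for each value of $a$, and maps $T_1,\dots,T_\ell$ that each preserve the distribution of $a$. We require that
$$h_{T_ia}(x_j)=1\iff i=j\qquad\text{for all }a\text{ and all }i,j\in Z_a.\tag{1}$$
The *density* of the system is $\mathbb E|Z_a|/\ell$.

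**Lemma 8** *If $\mathcal H$ has a flip system of length $\ell$ and density $\alpha$, then $\mathrm{err}_{\mathcal H}(m)\ge\frac\alpha2(1-m/\ell)$.*

**Proof** By (1), the set $\{(h_{T_ia},i):i\in Z_a\}$ is an induced matching. Let $\lambda$ be its distribution, and let $\sigma$ be that of $h_a$. Then $\lambda(h,i)\le\Pr[h_{T_ia}=h]=\sigma(h)$. The sum in Lemma 4 therefore equals $\mathbb E|Z_a|$, so $\rho_{\mathcal H}(\ell)\ge\alpha$. Now apply Theorem 5. ■

### 4.1. Abduction From Random Clauses

The simplest flip system uses the examples in the reduction of Durgin and Juba. Its matchings cover every edge of the hypotheses involved, and so it defeats even abduction.

**Theorem 9 (Hardness of Monotone Abduction)** *Let $1\le k\le n$ and $0<\gamma\le 1$. Every monotone $(2^{-k},\gamma,\gamma/8,\gamma/8)$-abducer for conjunctions on $2n$ attributes uses at least $\gamma\,2^{k-1}\binom nk$ examples.*

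For $k=\lceil\log n\rceil$ and $\gamma=1/\mathrm{poly}(n)$, all four parameters are inverse polynomial, and the bound is $n^{\Omega(\log n)}$.

**Proof** The points are the $\ell=2^k\binom nk$ clauses on $k$ distinct variables out of $n$, drawn uniformly. There is one attribute per literal, and it is $0$ exactly when the literal occurs in the clause. For an assignment $a$, let $h_a$ be the conjunction of the attributes of the literals that $a$ makes true. It accepts exactly the clauses that $a$ falsifies.

Let $Z_a$ be the set of clauses in which $a$ makes *every* literal true. Let $T_Ca$ be $a$ with the variables of the clause $C$ flipped. Then $h_{T_Ca}(C)=1$ if and only if $C\in Z_a$. Distinct members of $Z_a$ have distinct sets of variables, so (1) holds.

Let $P_a$ label the clauses by $h_a$, and let $Q_a$ give the label $0$ exactly on $Z_a$. For both, $h_a$ is an explanation of probability $2^{-k}$. Couple the outputs $f_a$ and $g_a$ on these distributions as in Section 3.3. For uniform and independent $a$ and $C$, the abducer's guarantee gives
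$$\Pr[h_a(C)=1\wedge f_a(C)=1]\ge(1-\gamma/8)^2\gamma\ge\frac{3\gamma}4,\qquad \Pr[C\in Z_a\wedge g_a(C)=1]\le\frac\gamma4.$$
The pair $(T_Ca,C)$ is also uniform, so the first probability equals $\Pr[C\in Z_a\wedge f_{T_Ca}(C)=1]$. If $C\in Z_a$ and $C$ is not in the sample, then $f_{T_Ca}\le g_a$ by (1) and monotonicity. Hence $3\gamma/4\le\gamma/4+m/\ell$, that is, $m\ge\gamma\ell/2$. ■

### 4.2. Hardness at Constant Error

Like the reduction of Durgin and Juba, Theorem 9 gives a superpolynomial bound only as the explanation becomes improbable. We now remove this restriction. Recall that the trivial learner has error at most $1/4$.

**Theorem 10** *For every $\delta>0$ there is a $c>0$ such that the following hold for all large $n$.*

*(i) For halfspaces, $\mathrm{err}(m)\ge1/4-\delta$ whenever $m\le 2^{cn}$.*

*(ii) For conjunctions, $\mathrm{err}(m)\ge1/4-\delta$ whenever $m\le n^{c\log n/(\log\log n)^2}$.*

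*(iii) For $2^{-\sqrt n}\le\epsilon\le1/32$, a monotone learner for conjunctions with error at most $\epsilon$ uses at least $n^{c\log(1/\epsilon)\log n/(\log\log n)^2}$ examples.*

**Proof** *Halfspaces.* Fix a constant $\tau\in(0,1/8]$ and a large dimension $d$, and put $\ell=\lfloor e^{\tau^4d/16}\rfloor$. By Hoeffding's inequality, two random vectors in $\{\pm1/\sqrt d\}^d$ have inner product exceeding $\tau^2/2$ in absolute value with probability at most $2e^{-\tau^4d/8}$. A union bound gives such vectors $u_1,\dots,u_\ell$ with $|\langle u_i,u_j\rangle|\le\tau^2/2$ for all $i\ne j$.

Let $a$ be a standard Gaussian vector in $\mathbb R^d$, and put
$$Z_a=\{i:\tau\le\langle a,u_i\rangle\le1/\tau\},\qquad T_ia=a-2\langle a,u_i\rangle u_i.$$
Each $T_i$ is a reflection, so it preserves the distribution and the norm of $a$. Bounding the Gaussian density near zero and applying Chebyshev's inequality to the tail, we get
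$$\Pr[i\in Z_a]\ge\tfrac12-\tfrac\tau{\sqrt{2\pi}}-\tfrac{\tau^2}2\ge\tfrac12-\tau.$$
For distinct $i,j\in Z_a$,
$$\langle T_ia,u_i\rangle\le-\tau,\qquad\langle T_ia,u_j\rangle\ge\tau-\frac2\tau\cdot\frac{\tau^2}2=0.\tag{2}$$
Thus the halfspaces $\{u:\langle a,u\rangle<0\}$ give a flip system of length $\ell$ and density at least $1/2-\tau$. The $u_i$ are the images of points of $\{0,1\}^d$ under a fixed affine map. Taking $d=n$, $\tau$ small, and $m\le\tau\ell$ in Lemma 8 proves (i).

*Conjunctions.* Put $w=\lceil2\pi\sqrt d\,\ln d/\tau\rceil$ and $n_0=d\,4^w$. For each attribute $s\in[n_0]$, independently draw a cone $K_s\subseteq\mathbb R^d$ by intersecting $w$ independent, uniformly random open halfspaces through the origin. Let $x_i\in\{0,1\}^{n_0}$ have a $0$ in position $s$ exactly when $u_i\in K_s$. For $b\in\mathbb R^d$, let $h_b$ be the conjunction of the attributes $s$ with $b\in K_s$. Then $h_b(x_i)=1$ exactly when no cone contains both $b$ and $u_i$.

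A random halfspace contains two given nonzero vectors at angle $\phi$ with probability $(\pi-\phi)/(2\pi)$. If $b\neq 0$ and $\langle b,u_j\rangle\ge0$, this is at least $1/4$, and so
$$\Pr[h_b(x_j)=1]\le(1-4^{-w})^{n_0}\le e^{-d}.\tag{3}$$
Suppose instead that $\langle b,u_i\rangle\le-\tau$ and $\|b\|\le2\sqrt d$. Then $\phi\ge\pi/2+\tau/(2\sqrt d)$, and a union bound over the cones gives
$$\Pr[h_b(x_i)=0]\le n_0\,4^{-w}\Big(1-\frac\tau{\pi\sqrt d}\Big)^w\le\frac1d.\tag{4}$$

Let $Z'_a$ consist of those $i\in Z_a$ for which $h_{T_ia}$ accepts $x_i$ and rejects $x_j$ for every other $j\in Z_a$. The sets $Z'_a$ satisfy (1) by definition. Chebyshev's inequality gives $\Pr[\|a\|>2\sqrt d]\le1/d$. So by (2), (3) and (4), over the choice of $a$ and the cones,
$$\Pr[i\in Z'_a]\ge\tfrac12-\tau-\tfrac2d-\ell e^{-d}\ge\tfrac12-2\tau$$
for large $d$. Some fixed choice of cones therefore gives a flip system of length $\ell$ and density at least $1/2-2\tau$.

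Since $\log n_0=O(\sqrt d\log d)$ for fixed $\tau$, we can choose $d=\Omega((\log n/\log\log n)^2)$ with $n_0\le n$, and leave the remaining attributes unused. Then $\ell=n^{\Omega(\log n/(\log\log n)^2)}$. Taking $\tau$ small and $m\le\tau\ell$ in Lemma 8 proves (ii).

*Smaller error.* Let $t=\lfloor\log(1/\epsilon)/5\rfloor$, so that $1\le t\le\sqrt n$. Take $t$ independent copies of the last system, with $\tau=1/8$, on disjoint blocks of $\lfloor\sqrt n\rfloor$ attributes. Each has density at least $1/4$ and length $\ell=n^{\Omega(\log n/(\log\log n)^2)}$.

Form all concatenations of their points, conjoin their hypotheses, take the Cartesian product of their sets $Z'_a$, and apply the maps blockwise. Condition (1) holds in every block, so it holds for the product. This system has length $\ell^t$ and density at least $4^{-t}$. By Lemma 8, a monotone learner with $m\le\ell^t/2$ has error at least $4^{-t-1}>2^{-5t}\ge\epsilon$, which proves (iii). ■

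### 4.3. Congruences

Let $\mathrm{MOD}_q$ be the class of conditions $a(x)\equiv0\pmod q$, where $a$ is an affine form. Let $\nu_q(n)$ be the size of its largest induced matching. Such matchings are the *matching vector families* used in locally decodable codes (Efremenko, 2012), and the random shift below is the one used to decode those codes.

**Theorem 11** *Fix $q\ge2$. For $\mathrm{MOD}_q$, we have $\mathrm{err}(m)\le\nu_q(n)/(m+1)$ for all $m$, and $\mathrm{err}(m)\ge1/(4q)$ for $m\le\nu_q(n)/2$. Consequently, $\mathrm{MOD}_q$ has a monotone learner using $\mathrm{poly}(n,1/\epsilon)$ examples if and only if $q$ is a prime power.*

**Proof** The upper bound follows from Theorem 5. For the lower bound, take forms $a_i$ and points $x_i$, for $i\le\nu_q(n)$, such that $a_i(x_j)\equiv0$ exactly when $i=j$. Let $a$ be a uniformly random affine form modulo $q$, and put $Z_a=\{i:a(x_i)\equiv0\}$ and $T_ia=a+a_i$. This is a flip system of density $1/q$, so Lemma 8 applies.

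It remains to recall the known bounds on $\nu_q$. Suppose $q$ is a power of a prime $p$, and represent $a$ with nonnegative coefficients. By Lucas's theorem, $\binom{a(x)+q-1}{q-1}$ is $1$ modulo $p$ when $q$ divides $a(x)$, and $0$ otherwise. This binomial coefficient is the elementary symmetric polynomial of degree $q-1$ in a list of attributes and constant ones, with repetitions. The incidence matrix therefore has rank at most $(n+1)^{q-1}$ over $\mathbb F_p$, and this bounds $\nu_q(n)$.

Now suppose $q$ has $r\ge2$ distinct prime factors. Grolmusz (2000) constructed $\exp(\Omega(\log^rn/(\log\log n)^{r-1}))$ subsets of $[n]$ whose sizes are divisible by $q$ and whose pairwise intersection sizes are not. Their indicator vectors, used both as points and as linear forms, give an induced matching of superpolynomial size. ■

## 5. Directions For Future Work

Theorem 5 reduces monotone learning to an extremal problem, but we have not solved that problem exactly for conjunctions. At constant error, their sample complexity lies between $n^{\Omega(\log n/(\log\log n)^2)}$ and the bound $2^{O(\sqrt n)}$ proved in the appendix. Equivalently, how many columns can a dense Ruzsa–Szemerédi graph in the set-disjointness matrix have?

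Our lower bounds say nothing about learners that are not monotone. Still, for disjunctions, parities, conjunctions and halfspaces, polynomial monotone sample complexity agrees with what is known or believed about polynomial-time one-sided learnability. We would like to know whether some natural class can be learned one-sidedly in polynomial time, but only by a learner that sometimes enlarges its output in response to a counterexample.

## Appendix A. Learning Conjunctions With Monotone Circuits

We say that a learner has *monotone size* $s$ if it uses at most $s$ examples, and each prediction $f(x)$ is either constant or computed from the labels by at most $s$ binary AND and OR gates. The circuit may depend arbitrarily on the coins, the sample points, and $x$. Rule (i) of the introduction has polynomial monotone size.

**Theorem 12** *For $2^{-n}\le\epsilon\le1/2$, conjunctions can be learned to error $3\epsilon$ with monotone size $2^{O(\sqrt{n\log(1/\epsilon)})}$. Conversely, error at most $n^{-5}$ requires monotone size $2^{\Omega(\sqrt{n\log n})}$.*

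Kanade and Thaler (2014) obtained a $2^{\tilde O(\sqrt n)}$-time reliable learner by polynomial approximation, with no monotonicity requirement. Our upper bound instead uses dependent random choice (Fox and Sudakov, 2011). The lower bound is in the style of Harnik and Raz (2000) and Hrubeš and Pudlák (2017). It uses the following standard criterion (Jukna, 2012, Chapter 9), stated here in its dual form.

**Fact 13** *Let $F:\{0,1\}^m\to\{0,1\}$ be computed by at most $s$ binary AND and OR gates, where $s\ge1$, and let $2\le r\le m$. Then there are a family $\mathcal S$ of at most $s\,r^r$ subsets of $[m]$, each of size exactly $r$, and a set $I$ with $|I|<r$, such that one of the following holds:*

*(a) every $y$ with $F(y)=1$ is identically $1$ on some member of $\mathcal S$;*

*(b) every $y$ with $F(y)=0$ is identically $0$ on some member of $\mathcal S$, or has a $0$ in $I$.*

**Proof of Theorem 12** *Upper bound.* Put
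$$t=\Big\lceil\sqrt{n/\log(1/\epsilon)}\Big\rceil,\qquad b=(2\cdot3^n)^{-1/t},\qquad\beta=\epsilon^tb/2,\qquad K=\lceil\ln(1/\epsilon)/\beta\rceil.$$
Draw $K$ groups of $t$ examples and ignore their labels. For each group, form a *candidate*, namely the conjunction of all literals that are true throughout the group. Then draw $m'=\lceil K/\epsilon\rceil$ further examples. Delete each candidate that accepts a negative one among these, and return the disjunction of the survivors. Each prediction is an OR of ANDs of labels, and the monotone size is $O(K(m'+t))=2^{O(\sqrt{n\log(1/\epsilon)})}$.

Consider the $m'$ further examples together with the fresh one. The fresh example is a false positive only if it is the unique negative example among them accepted by some candidate. At most $K$ of the examples have this property. By exchangeability, the false-positive rate is at most $K/(m'+1)\le\epsilon$.

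Now let the conjunction $h$ be an explanation. Any candidate $g\le h$ survives almost surely. For a random candidate $g$, put
$$p(x)=\Pr[g\le h\wedge g(x)=1],\qquad B=\{x:h(x)=1,\ p(x)<\beta\}.$$
We claim that $B$ has probability at most $\epsilon$. Suppose otherwise, and let $D_B$ be the distribution of $x$ conditioned on $B$. With probability at least $\epsilon^t$, the whole group lies in $B$, and then $g\le h$. Given this event, a union bound over the $3^n$ satisfiable conjunctions shows that $g$ has $D_B$-mass below $b$ with probability at most $3^nb^t=1/2$. Hence the mean of $p(x)$ under $D_B$ is at least $\epsilon^tb/2=\beta$, contradicting the definition of $B$. We conclude that
$$\Pr[h(x)=1\wedge f(x)=0]\le\epsilon+(1-\beta)^K\le2\epsilon.$$

*Lower bound.* Let $n$ be large, and put $k=\lceil\sqrt{n\log n}\rceil$ and $r=\lfloor n/(16k)\rfloor$. We may assume that $s\le2^{k/2}$. By adding ignored examples, we may also assume that $r\le m\le2^{k/2}$.

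To draw a point, choose $k$ attributes uniformly with replacement, set them to $0$, and set the others to $1$. If the zeros of some $r$ sample points cover fewer than $rk/2$ attributes, then more than half of their $rk$ choices repeat an earlier choice. The probability that this happens for some $r$ sample points is at most
$$m^r\,2^{rk}\,(rk/n)^{rk/2}\le2^{-rk/2}.$$

Let $h$ be the conjunction that includes each attribute, unnegated, independently with probability $1-n^{-4/k}$. If the zeros of a set of points cover $v$ attributes, then $h$ accepts all of these points with probability $n^{-4v/k}$. In particular, it accepts any one point drawn as above with probability at least $n^{-4}$.

We compare two labelings of the sample. Let $y^h$ be given by $h$. Let $y^*$ have independent entries, each equal to $0$ with probability $n^{-2}$. Let $F$ be the learner's circuit at a fresh point $x$. The two conditions of Definition 2 give
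$$\Pr[F(y^*)=1]\le n^{-3},\qquad\Pr[h(x)=1\wedge F(y^h)=0]\le n^{-5}.$$
By Markov's inequality and the covering estimate, we can fix the coins, the sample points and $x$ so that
$$\Pr[F(y^*)=0]\ge\tfrac12,\qquad\Pr[F(y^h)=1]\ge\tfrac12n^{-4},$$
and so that any $r$ given entries of $y^h$ are all $1$ with probability at most $n^{-2r}$. Any $r$ given entries of $y^*$ are all $0$ with probability exactly $n^{-2r}$.

The function $F$ is not constant, so Fact 13 applies. In case (a), the labeling $y^h$ gives $\frac12n^{-4}\le s\,r^rn^{-2r}$. In case (b), the labeling $y^*$ gives $\frac12\le s\,r^rn^{-2r}+rn^{-2}$. Since $r\le n$, either case yields $s\ge\frac12n^{r-4}=2^{\Omega(\sqrt{n\log n})}$. ■
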